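# A Local-to-Global Principle and Size-Independent Convergence Rates for Sparse Common Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when component-wise string averaging solves a sparse common fixed point problem for directed operators at a linear rate independent of the size of the problem. Each coordinate is assumed to be changed by boundedly many operators. We prove that if the local subfamilies are consistent and linearly regular, with a constant below a threshold determined by the sparsity graph, then the whole family is consistent and linearly regular with an explicit constant. When at most two operators share a coordinate, the threshold is optimal within a factor of two for every graph. For classes of orthogonal projection problems on a lattice that are closed under restriction to cubes, iteration counts are therefore either bounded or at least quadratic in the side length. We also treat bounded, strictly feasible systems of Lipschitz convex inequalities on a $D$-dimensional lattice, each inequality having boundedly many variables. If $\Lambda$ is the ratio of the coordinate range to the margin, the worst-case number of iterations needed to halve the error has order exactly $\Lambda^{D+2}$, however large the system. On a class of bounded-degree graphs, a size-independent bound of this kind holds if and only if the class has uniformly subexponential growth.

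## 1 Introduction

Let $T_1,\dots,T_m$ be directed operators on $R^n$ and let $X$ be a *box*, that is, a product of closed intervals, possibly all of $R^n$. We consider the problem of finding

$$x^*\in F:=X\cap\bigcap_{i=1}^m\operatorname{Fix}T_i .\tag{1}$$

Censor and Segal [10] called such a family sparse if its operators leave many coordinates untouched. They studied a string-averaging scheme in which each coordinate is averaged only over the strings that can change it. Their notion of sparseness is qualitative, and their theorem gives no rate.

Sparseness makes an iteration cheap. For very large problems one also needs the *number* of iterations to stay bounded as the problem grows. Sparseness alone does not ensure this: the equations $x_i=x_{i+1}$ require of the order of $m^2$ iterations. The number of iterations is governed by the constant of linear regularity, which is defined through the unknown set $F$ and involves all the operators at once.

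Our aim is to control this constant by local information. We assume that each coordinate is changed by at most $s$ operators, and we join two operators by an edge if they share a coordinate. There are three main results.

* **A local-to-global principle** (Theorem 14). To the graph and a collection of vertex sets, called windows and closed under taking subsets, we attach an escape rate $\theta$ of random walks. If every window is consistent and $\kappa$-regular and $4(s-1)\theta\kappa^2<1$, then the whole family is consistent and regular. For every graph the conclusion fails when $\theta\kappa^2>1$, already for linear equations with $s=2$.
* **A gap theorem** (Theorem 11). On a lattice it suffices to test cubes whose side is a large enough multiple of $\kappa$. For a class of orthogonal projection problems closed under restriction to cubes, the iteration count is consequently either bounded or at least quadratic in the side length.
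* **Size-independent rates from a Slater point** (Theorems 17, 18 and 20). Suppose that each operator has boundedly many coordinates and that all subfamilies satisfy a maximum-norm error bound with constant $\Lambda$, as bounded and strictly feasible Lipschitz systems do. Then the worst-case iteration count is $\Lambda^2$ times the volume of the graph at a scale comparable to $\Lambda$. On a $D$-dimensional lattice this is $\Lambda^{D+2}$, whereas the classical Euclidean estimate leads to $n\Lambda^2$.

The upper bounds rest on one construction: we solve subproblems and merge their solutions by component averaging with slowly varying weights. The constants depend on $s$, so the results are informative for mesh-like patterns and say little when many operators share a coordinate.

Section 2 contains the definitions and Section 3 the general theory. Section 4 treats convex and linear inequalities.

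### 1.1 Earlier work

String averaging is due to Censor, Elfving and Herman [8], and component averaging to Censor, Gordon and Gordon [9]. They were combined in [12] and [10]. Linear convergence under linear regularity is well understood; see Bauschke and Borwein [4], Bargetz, Reich and Zalas [3], Cegielski, Reich and Zalas [7], and Necoara, Richtárik and Patrascu [15]. These rates are expressed through the regularity constant of the entire family, and Theorem 6(i) below is of the same standard type. General estimates of that constant are global. Robinson's bound [17] involves a Euclidean diameter, and the formulas for Hoffman constants range over exponentially many sets of rows, see [16].

Several ideas come from other fields. Deducing a spectral gap from the gaps of finite subsystems is Knabe's method [14] for quantum spin systems, and inverse-square thresholds for it were obtained by Gosset and Mozgunov [13] and Anshu [2]. These are the closest analogues of Corollary 10. They concern linear projections on tensor products, while our operators may be nonlinear and discontinuous. Slowly varying partitions of unity appear in the IMS localization formula [20] and in Yu's property A [22], which Sako [18] proved equivalent to the localization of norms of linear operators. Merging overlapping local solutions is the idea of restricted Schwarz methods [6].

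The transfer of lower bounds between $\ell^p$-norms is known for localized matrices [1, 21], and our use of exponential weights follows Combes and Thomas [11]. Shin, Anitescu and Zavala [19] proved exponential decay of sensitivity in graph-structured nonlinear programs under linear independence and second-order conditions. Neither condition is needed here.

## 2 Directed operators, sparseness and regularity

We write $\|\cdot\|$ for the Euclidean norm and $x_J$ for the restriction of $x$ to a set $J$ of coordinates.

**Definition 1** *An operator $T:R^n\to R^n$ with $\operatorname{Fix}T\neq\emptyset$ is **directed** if*

$$\langle x-Tx,\;z-Tx\rangle\le0\quad\text{for all }x\in R^n,\ z\in\operatorname{Fix}T.\tag{2}$$

*An index $j$ is a **void** of $T$ if $(Tx)_j=x_j$ for all $x$.*

The set $\operatorname{Fix}T$ consists exactly of those $z$ that satisfy the inequality in (2) for all $x$, see [5]. It is therefore closed and convex, and membership in it does not depend on the void coordinates.

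For each $i$ we fix a set $J_i$ that contains all non-voids of $T_i$. Coordinates lying in no $J_i$ play no role and are discarded. Each coordinate lies in at most $s$ of the sets $J_i$, where $s\ge2$, and $|J_i|\le d$ for all $i$.

The family *lives on* a connected graph $G$ with vertices $1,\dots,m$ if distinct $i,i'$ are adjacent whenever $J_i\cap J_{i'}\ne\emptyset$. With $d_G$ the graph distance, put

$$V(\alpha):=\max_i\sum_{i'}e^{-\alpha d_G(i,i')}.\tag{3}$$

In a *$D$-dimensional lattice graph* the vertices are placed at the sites of a rectangular block of $Z^D$, at least one and at most $n_0$ at each site. Two vertices are adjacent if their sites differ by at most one in each coordinate. Then $V(\alpha)=O(\alpha^{-D})$ for $0<\alpha\le1$, with a constant depending only on $D$ and $n_0$.

Since directed operators may be discontinuous, we use a Lipschitz envelope of the displacement.

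**Definition 2** *The **residual** of $T_i$ at $x\in X$ is*

$$\rho_i(x):=\inf_{u\in X}\big\{\|u-T_iu\|+\|(x-u)_{J_i}\|\big\}.\tag{4}$$

The function $\rho_i$ is continuous. If $T_i$ is an orthogonal projection, then $\rho_i(x)=\operatorname{dist}(x,\operatorname{Fix}T_i)$. In all cases

$$\rho_i(x)\le\|(x-u)_{J_i}\|\quad\text{for }u\in X\cap\operatorname{Fix}T_i.\tag{5}$$

**Definition 3** *For $A\subseteq\{1,\dots,m\}$ let $F_A:=X\cap\bigcap_{i\in A}\operatorname{Fix}T_i$. The subfamily $A$ is **$\kappa$-regular**, where $\kappa\ge1$, if $F_A\ne\emptyset$ and*

$$\operatorname{dist}(x,F_A)^2\le\kappa^2\sum_{i\in A}\rho_i(x)^2\quad\text{for all }x\in X.$$

Note that regularity includes consistency. To estimate individual coordinates we need a weighted version. Call positive weights $p_1,\dots,p_m$ *$\alpha$-slow* if $p_i\le e^\alpha p_{i'}$ for all adjacent $i,i'$. Put

$$\bar p_j:=\max\{p_i\mid j\in J_i\},\qquad\|x\|_p^2:=\sum_j\bar p_jx_j^2,\qquad\rho_p(x)^2:=\sum_ip_i\rho_i(x)^2 .$$

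**Definition 4** *The family is **$(\kappa,\alpha)$-regular**, where $\kappa\ge1$, if $F\neq\emptyset$ and $\min_{z\in F}\|x-z\|_p\le\kappa\rho_p(x)$ for all $x\in X$ and all $\alpha$-slow weights $p$.*

Finally, the *component average* of points $y^1,\dots,y^m\in X$ is the point $y$ for which $y_j$ is the mean of the numbers $y^i_j$ with $j\in J_i$. It lies in $X$, because $X$ is a box.

## 3 Size-independent convergence of string averaging

### 3.1 The scheme and its rate

Fix nonempty strings $S_\nu\subseteq\{1,\dots,m\}$ that together contain all indices, an integer $N\ge 1$, and $\varepsilon\in(0,1]$. Let $I_j$ be the set of those $\nu$ for which $j\in J_i$ for some $i\in S_\nu$, and let $w_j:=|I_j|$. Let $P_X$ be the orthogonal projection onto $X$.

**Algorithm 5**

***Initialization:*** *Choose $x^0\in X$.*

***Iterative step:*** *(i) For each string $S_\nu$, start at $x^k$ and perform steps*

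$$u\mapsto P_X\big(u+\lambda(T_iu-u)\big),\qquad i\in S_\nu,\quad\lambda\in[\varepsilon,2-\varepsilon].$$

*Call the end-point $\bar x^\nu$.*

*(ii) Put $x^{k+1}_j:=w_j^{-1}\sum_{\nu\in I_j}\bar x^\nu_j$.*

***Control:*** *In each iteration, every string uses each of its operators at least once, and no operator is used more than $N$ times in total.*

For $X=R^n$ this is the scheme of [10, Algorithm 14], with the stated restrictions on control and relaxation. The number and the lengths of the strings are arbitrary.

The *halving number* $\tau$ of an implementation is the least $k\geq1$ such that $\operatorname{dist}(x^k,F)\le\frac12\operatorname{dist}(x^0,F)$ for all $x^0\in X$. It is infinite if there is no such $k$ or if $F=\emptyset$.

Put $M:=sN$. The letters $C$ and $c$ denote positive constants that depend only on $s,N,\varepsilon$ and, for lattice graphs, on $D,n_0$.

**Theorem 6** *Let $\gamma:=\varepsilon/(64M^3\kappa^2)$.*

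*(i) If the family is $\kappa$-regular, then $x^k$ converges to a point $x^*\in F$ and $\operatorname{dist}(x^k,F)\le\sqrt M e^{-\gamma k}\operatorname{dist}(x^0,F)$. In particular, $\tau\le C\kappa^2$.*

*(ii) If it is $(\kappa,\alpha_0)$-regular and $\alpha:=\min\{\alpha_0,\varepsilon/(112M^2\kappa)\}$, then for every $i$*

$$\|(x^k-x^*)_{J_i}\|\le C\kappa^3e^{-\gamma k}\Big(\sum_{i'}e^{-\alpha d_G(i,i')}\rho_{i'}(x^0)^2\Big)^{1/2}.\tag{6}$$

**Proof.** In case (i) take $p\equiv1$ and $\alpha=0$. In case (ii) let $p$ be $\alpha$-slow. Put $|x|_*^2:=\sum_jw_j\bar p_jx_j^2$. At most $M$ steps of an iteration involve a given coordinate, so $1\le w_j\le M$. Let $x=x^k$, let $z\in F$ minimize $|x-z|_*$, and call the minimum $E_k$.

Consider a step with $T_i$ at a point $u$, and put $v:=u-T_iu$ and

$$\chi_j:=(u_j-\lambda v_j-z_j)^2-(u_j-z_j)^2 .$$

By (2), $\sum_j\chi_j\le-\lambda(2-\lambda)\|v\|^2\le-\varepsilon\|v\|^2$. In particular $\|(u-\lambda v-z)_{J_i}\|\le\|(u-z)_{J_i}\|$, and factoring each $\chi_j$ gives $\sum_j|\chi_j|\le4\|v\|\,\|(u-z)_{J_i}\|$. For $j\in J_i$ we have $0\le\bar p_j-p_i\le2\alpha p_i$. The projection $P_X$ moves no coordinate away from $z$. Hence the step increases $\|u-z\|_p^2$ by at most

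$$-\varepsilon p_i\|v\|^2+8\alpha p_i\|v\|\,\|(u-z)_{J_i}\|.\tag{7}$$

Below, $\sum'$ denotes summation over all steps of the iteration, in all strings. Let $Q^2:=\sum'p_i\|v\|^2$. Let $\beta_j$ be the largest value of $|u_j-x_j|$ at the points visited in this iteration. Then $\beta_j^2\le4M\sum'v_j^2$, so $\sum_j\bar p_j\beta_j^2\le4Me^\alpha Q^2\le9MQ^2$. It follows that

$$\|x^{k+1}-x\|_p\le3\sqrt M\,Q,\qquad\Big({\sum}'p_i\|(u-x)_{J_i}\|^2\Big)^{1/2}\le3MQ.\tag{8}$$

Every operator is used, so (4) and (8) give $\rho_p(x)\le Q+3MQ\le4MQ$. By regularity,

$$E_k\le\sqrt M\kappa\rho_p(x)\le4M^{3/2}\kappa Q.\tag{9}$$

Convexity of the square, and the equality $\bar x^\nu_j=x_j$ for $\nu\notin I_j$, give

$$|x^{k+1}-z|_*^2\le|x-z|_*^2+\sum_\nu\big(\|\bar x^\nu-z\|_p^2-\|x-z\|_p^2\big).\tag{10}$$

We insert (7) and use the Cauchy–Schwarz inequality, (8) and (9):

$$E_{k+1}^2\le E_k^2-\varepsilon Q^2+8\alpha Q\big(3MQ+\sqrt ME_k\big)\le E_k^2-(\varepsilon-56\alpha M^2\kappa)Q^2\le E_k^2-\tfrac\varepsilon2Q^2 .$$

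With (9) this yields $E_{k+1}^2\le(1-2\gamma)E_k^2$, so $E_k\le e^{-\gamma k}E_0$. It also yields $Q\le\sqrt{2/\varepsilon}\,E_k$. By (8) the sequence is Cauchy, its limit $x^*$ lies in $F$, and

$$\|x^k-x^*\|_p\le C\gamma^{-1}e^{-\gamma k}E_0\le C\kappa^3e^{-\gamma k}\rho_p(x^0).$$

This proves (i). For (ii) take $p_{i'}=e^{-\alpha d_G(i,i')}$. ■

For orthogonal projections, no choice of strings improves the order $\kappa^2$.

**Lemma 7** *If $\tau<\infty$, then for all $x^0\in X$*

$$\operatorname{dist}(x^0,F)^2\le\frac{8N\tau}{\varepsilon}\sum_i\operatorname{dist}(x^0,\operatorname{Fix}T_i)^2 .$$

*In particular, a family of orthogonal projections is then $\sqrt{8N\tau/\varepsilon}$-regular.*

**Proof.** Let $d_i:=\operatorname{dist}(x^0,\operatorname{Fix}T_i)$ and $v:=u-T_iu$. Applying (2) with the fixed point nearest to $x^0$ gives $\langle v,x^0-u\rangle\le-\|v\|^2+d_i\|v\|$. So a step increases $\|u-x^0\|^2$ by at most

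$$-\lambda(2-\lambda)\|v\|^2+2\lambda d_i\|v\|\le\frac{\lambda d_i^2}{2-\lambda}\le\frac{2d_i^2}{\varepsilon}.$$

Inequality (10) holds for any point $z$. With $z=x^0$ and $p\equiv1$ it gives $\|x^k-x^0\|^2\le(2Nk/\varepsilon)\sum_id_i^2$. Finally, $\operatorname{dist}(x^0,F)\le2\|x^\tau-x^0\|$. ■

### 3.2 From windows to the whole family

**Definition 8** *An **$(a,b)$-cover** of $G$ consists of a measure space $(\Omega,\mu)$, vertex sets $W_\omega$ that depend measurably on $\omega\in\Omega$, called windows, and functions $\psi_1,\dots,\psi_m\ge0$ on $\Omega$, such that:*

*(i) the set $\{\omega\mid i\in W_\omega\}$ has measure at most one, and $\psi_i$ vanishes outside it;*

*(ii) $\int\psi_i\,d\mu=1$ and $\|\psi_i\|_{L^2}\le a$;*

*(iii) $\|\psi_i-\psi_{i'}\|_{L^2}\le b$ for adjacent $i,i'$.*

The next theorem does not assume that (1) has a solution.

**Theorem 9** *Suppose that all windows of an $(a,b)$-cover are $\kappa$-regular, and let $q:=b\kappa\sqrt{(s-1)/2}$.*

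*(i) If $q<1$, then $F\ne\emptyset$ and the family is $a\kappa/(1-q)$-regular.*

*(ii) If $q\le1/2$ and all windows have $d_G$-diameter at most $\ell$, then the family is $(4a\kappa,\,1/(2\ell+2))$-regular.*

**Proof.** In case (i) put $p\equiv1$ and $\kappa':=\kappa$. In case (ii) let $p$ be $1/(2\ell+2)$-slow and put $\kappa':=e^{1/4}\kappa$. Let $q':=q\kappa'/\kappa$, which is less than one.

Given $x\in X$, let $x+\zeta_\omega$ be its orthogonal projection onto $F_{W_\omega}$. The vector $\zeta_\omega$ is supported in $\bigcup_{i\in W_\omega}J_i$. For $j$ in this set and any $i\in W_\omega$, we have $\bar p_j\le(\kappa'/\kappa)^2p_i$. In case (ii) this holds because every $i'$ with $j\in J_{i'}$ is within distance $\ell+1$ of $i$. Thus $\|\zeta_\omega\|_p^2\le\kappa'^2\sum_{i\in W_\omega}p_i\rho_i(x)^2$. Putting $\sigma_j^2:=\int\zeta_{\omega,j}^2\,d\mu$ and integrating, we obtain

$$\sum_j\bar p_j\sigma_j^2\le\kappa'^2\rho_p(x)^2.\tag{11}$$

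Define

$$y^i:=x+\int\psi_i(\omega)\,\zeta_\omega\,d\mu .$$

This is a convex combination of solutions of windows that contain $i$, so $y^i\in X\cap\operatorname{Fix}T_i$. By the Cauchy–Schwarz inequality, $|y^i_j-x_j|\le a\sigma_j$, and $|y^i_j-y^{i'}_j|\le b\sigma_j$ for adjacent $i,i'$.

Let $y$ be the component average of $y^1,\dots,y^m$. Then (11) gives

$$\|y-x\|_p\le a\kappa'\rho_p(x).\tag{12}$$

If $j$ lies in exactly $s_j$ of the sets $J_i$, then, summing over these indices,

$$\sum_i(y^i_j-y_j)^2=\frac1{2s_j}\sum_{i,i'}(y^i_j-y^{i'}_j)^2\le\frac{s-1}2\,b^2\sigma_j^2 .$$

By (5) and (11),

$$\rho_p(y)^2\le\sum_ip_i\|(y-y^i)_{J_i}\|^2\le\frac{s-1}2\,b^2\sum_j\bar p_j\sigma_j^2\le q'^2\rho_p(x)^2.\tag{13}$$

Now iterate the map $x\mapsto y$. By (12) and (13) the iterates converge to a point $z\in X$ with $\rho_p(z)=0$ and

$$\|z-x\|_p\le\frac{a\kappa'}{1-q'}\,\rho_p(x).$$

Since the windows are regular and all residuals vanish at $z$, this point solves every window. Every index lies in a window, so $z\in F$. In case (ii), $e^{1/4}/(1-e^{1/4}/2)<4$. ■

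By an *$r$-cube* we mean the set of sites of $Z^D$ at maximum-norm distance less than the positive integer $r$ from a given site.

**Corollary 10** *Let the family live on a $D$-dimensional lattice graph. Suppose that, for some integer $r\ge2^{D/2+1}D\sqrt s\,\kappa$, the operators in each $r$-cube form a $\kappa$-regular subfamily. Then the whole family is $(2^{D/2+2}\kappa,\,1/(4r))$-regular, and Algorithm 5 satisfies*

$$\|x^k-x^*\|_\infty\le Ke^{-ck/\kappa^2}\max_i\rho_i(x^0),$$

*where $K$ depends only on $r,s,N,\varepsilon,D,n_0$.*

**Proof.** Give each point of $\Omega=Z^D$ the mass $(2r)^{-D}$, and let $W_\omega$ consist of the operators in the $r$-cube centered at $\omega$. If $i$ is at the site $t$, put

$$\psi_i(\omega):=\prod_{l=1}^D2\Big(1-\frac{|t_l-\omega_l|}r\Big)_+ .$$

With mass $1/(2r)$ at each integer, each factor has integral one and $L^2$-norm at most $\sqrt2$. It differs from its unit translate by $2/r$ in $L^2$. We obtain a cover with $a=2^{D/2}$ and $b=2^{(D+1)/2}D/r$, so $q\le1/2$. Apply Theorem 9(ii) with $\ell=2r-1$, and then (6). ■

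**Theorem 11** *Let $\mathcal P$ be a class of families of orthogonal projections on $D$-dimensional lattice graphs, closed under nonempty restrictions to cubes. For each member fix an implementation of Algorithm 5, with the same $s,n_0,N,\varepsilon$ throughout. Let $\tau(r)$ be the supremum of the halving numbers of the members contained in an $r$-cube. Then either the halving numbers are bounded on $\mathcal P$, or*

$$\tau(r)\ge cr^2\quad\text{for every }r\ge1 .$$

**Proof.** Take $c:=\varepsilon/(2^{D+5}D^2sN)$ and suppose that $\tau(r)<cr^2$ for one $r$. By Lemma 7, the restriction of any member to any $r$-cube is $\kappa$-regular with $\kappa^2=8N\tau(r)/\varepsilon$. Corollary 10 therefore applies to every member, and Theorem 6(i) bounds all halving numbers. ■

The exponent two cannot be increased. The best regularity constant of $m$ consecutive equations $x_i=x_{i+1}$ is $(1-\cos\frac\pi{m+1})^{-1/2}$, so their halving number has order $m^2$.

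### 3.3 The threshold for an arbitrary graph

Let $m\ge2$. Let $\mathcal W$ be a collection of vertex sets of $G$, again called windows, that contains all singletons and is closed under taking subsets. For nonnegative edge weights $g_{ii'}$, not all zero, put $g_i:=\sum_{i'}g_{ii'}$ and

$$\theta_g:=\min_\varphi\frac{\sum_{\{i,i'\}}g_{ii'}(\varphi_i-\varphi_{i'})^2}{\sum_ig_i\varphi_i^2}.$$

The upper sum runs over the edges. The minimum is over all $\varphi\in R^m$ with support in $\mathcal W$ and positive denominator. Thus $\theta_g$ is the smallest rate at which the random walk with conductances $g$ escapes from a window. Singletons show that $\theta_g\le1$.

**Definition 12** *The **escape rate** of $(G,\mathcal W)$ is $\theta:=\sup_g\theta_g$.*

**Lemma 13** *If $\theta<\theta'<1$, then there are finitely many nonnegative vectors $\xi^l\in R^m$, with supports in $\mathcal W$, such that $\sum_l(\xi^l_i)^2=1$ for all $i$ and $\sum_l\xi^l_i\xi^l_{i'}\ge1-\theta'$ for adjacent $i,i'$.*

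**Proof.** To each $\varphi$ with support in $\mathcal W$ associate the vector, indexed by the edges, with entries

$$(\varphi_i-\varphi_{i'})^2-\theta'(\varphi_i^2+\varphi_{i'}^2).$$

Finite sums of these vectors form a convex cone. If it missed the open negative orthant, separation would give weights $g\ge0$, $g\ne0$, with $\theta_g\ge\theta'$. So there are vectors $\varphi^l$ whose associated vectors have a strictly negative sum on every edge. This remains true when each $\varphi^l$ is replaced by its absolute value.

With $P_i:=\sum_l(\varphi^l_i)^2$, we then have on every edge

$$2\sum_l\varphi^l_i\varphi^l_{i'}>(1-\theta')(P_i+P_{i'})\ge2(1-\theta')\sqrt{P_iP_{i'}} .$$

In particular all $P_i$ are positive. Take $\xi^l_i:=\varphi^l_i/\sqrt{P_i}$. ■

We can now prove the local-to-global principle together with its converse.

**Theorem 14** *Let $\theta$ be the escape rate of $(G,\mathcal W)$ and let $\kappa\ge1$.*

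*(i) Suppose that $q:=2\kappa\sqrt{(s-1)\theta}<1$. If a family of directed operators lives on $G$ and every window is $\kappa$-regular, then $F\ne\emptyset$ and the family is $\sqrt2\,\kappa/(1-q)$-regular.*

*(ii) Suppose that $\kappa\sqrt\theta>1$. Then there are families of projections onto hyperplanes, living on $G$ with $s=2$ and $X=R^n$, in which every window is $\kappa$-regular but $F=\emptyset$. There are also such families with $F\neq\emptyset$ whose best regularity constant is arbitrarily large.*

**Proof.** (i) Here $\theta<1/4$. Take $\theta'$ slightly larger than $\theta$, and the vectors $\xi^l$ of Lemma 13. Let $\Omega$ consist of the pairs $(l,t)$ with $t>0$, with counting measure in $l$ and Lebesgue measure in $t$. Define

$$W_{l,t}:=\{i\mid(\xi^l_i)^2>t\}\in\mathcal W,\qquad\psi_i(l,t):=\ln_+\frac{(\xi^l_i)^2}t ,$$

where $\ln_+u:=\ln\max\{u,1\}$. The windows containing $i$ have measure $\sum_l(\xi^l_i)^2=1$. From $\int_0^u\ln(u/t)\,dt=u$ and $\int_0^u\ln^2(u/t)\,dt=2u$ we get $\int\psi_i\,d\mu=1$ and $\|\psi_i\|_{L^2}=\sqrt2$.

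For $0\le u'\le u$,

$$\ln_+\frac{u^2}t-\ln_+\frac{u'^2}t=\int_{u'}^u\frac2v\,\mathbf 1_{\{t<v^2\}}\,dv .$$

For each $v>0$ the integrand has norm $2$ in $L^2(dt)$. Minkowski's inequality therefore gives, for adjacent $i,i'$,

$$\|\psi_i-\psi_{i'}\|_{L^2}^2\le4\sum_l(\xi^l_i-\xi^l_{i'})^2\le8\theta'.$$

We have constructed a $(\sqrt2,\sqrt{8\theta'})$-cover. Apply Theorem 9(i) and let $\theta'$ decrease to $\theta$.

(ii) Choose $g$ with $\theta_g>\kappa^{-2}$. Take orthonormal coordinate vectors $\mathbf e_{\{i,i'\}}$ for the edges and $\mathbf e_i$ for the vertices. Let $0\le\eta<1$. If $g_i=0$, put $a^i:=\mathbf e_i$. Otherwise put

$$a^i:=\sqrt{\frac{1-\eta}{g_i}}\sum_{i'}\operatorname{sgn}(i-i')\sqrt{g_{ii'}}\;\mathbf e_{\{i,i'\}}+\sqrt\eta\;\mathbf e_i .$$

These are unit vectors, and projections onto hyperplanes with these normals live on $G$ with $s=2$. For all $\varphi$,

$$\Big\|\sum_i\sqrt{g_i}\,\varphi_ia^i\Big\|^2=(1-\eta)\sum_{\{i,i'\}}g_{ii'}(\varphi_i-\varphi_{i'})^2+\eta\sum_ig_i\varphi_i^2 .$$

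Each vector $a^i$ with $g_i=0$ is orthogonal to all the others. Hence the Gram matrix of each window has all eigenvalues at least $\theta_g$. The smallest eigenvalue of the full Gram matrix is $\eta$, as $\varphi\equiv1$ shows.

Hyperplanes whose unit normals have an invertible Gram matrix $\Gamma$ intersect. The squared distance from a point to their intersection is $\langle v,\Gamma^{-1}v\rangle$, where $v$ is the vector of signed distances to the hyperplanes, and every $v$ occurs. So all windows are $\kappa$-regular, for any right-hand sides. For $\eta>0$ the best constant of the whole family is $\eta^{-1/2}$. For $\eta=0$ the normals are dependent, and suitable right-hand sides give $F=\emptyset$. ■

Write $\theta_r$ for the escape rate when the windows are the subsets of balls of radius $r$.

**Proposition 15** *If every ball of radius $r\geq1$ has at most $m_r$ vertices, then $\theta_r\le(\ln(4m_r)/r)^2$.*

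**Proof.** Given $g$, let $o$ maximize $g_o$, and put $\beta:=\ln(4m_r)/(2r)$ and $\|\varphi\|_g^2:=\sum_ig_i\varphi_i^2$. On the ball of radius $r$ about $o$ put $h_i:=e^{-\beta d_G(o,i)}$ and $\varphi_i:=h_i-e^{-\beta r}$. Let both vectors vanish elsewhere. Only edges inside the ball contribute to the numerator of $\theta_g$, and on them $(\varphi_i-\varphi_{i'})^2\le\beta^2(h_i^2+h_{i'}^2)$. So the numerator is at most $\beta^2\|h\|_g^2$. Since $\|h\|_g\ge\sqrt{g_o}$,

$$\|\varphi\|_g\ge\|h\|_g-e^{-\beta r}\sqrt{m_rg_o}\ge\tfrac12\|h\|_g .$$

Hence $\theta_g\le4\beta^2$. ■

On any graph it therefore suffices to test the subfamilies of balls of radius $\lceil4\sqrt s\,\kappa\ln(4m)\rceil$. By Theorem 14, a radius depending only on $\kappa$ and $s$ suffices on a class of graphs, for all $\kappa$ and $s$, if and only if $\theta_r\to0$ uniformly on the class. This condition is a form of property A [22].

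### 3.4 Error bounds in the maximum norm

Constraint qualifications naturally produce size-independent constants in the maximum norm, but the algorithm depends on the Euclidean constant. We now determine the cost of passing from one to the other.

**Definition 16** *The family has **maximum-norm constant** $\Lambda\ge1$ if, for every nonempty $A\subseteq\{1,\dots,m\}$ and every $x\in X$, there is a $z\in F_A$ with $\|z-x\|_\infty\le\Lambda\max_{i\in A}\rho_i(x)$.*

**Theorem 17** *Let the family have maximum-norm constant $\Lambda$, and put $\alpha:=1/(12\sqrt d\,\Lambda)$. Then it is $(4\Lambda\sqrt{dV(\alpha)},\,\alpha)$-regular. In particular,*

$$\tau\le Cd\,\Lambda^2\,V\big(1/(12\sqrt d\,\Lambda)\big).$$

**Proof.** Let $x\in X\setminus F$ and put $h_i:=\max_{i'}\rho_{i'}(x)e^{-\alpha d_G(i,i')}$. These numbers are positive and $\alpha$-slow, and $\rho_i(x)\le h_i$. Using only these properties of $h$, we construct $y\in X$ with

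$$\rho_i(y)\le h_i/2,\qquad\|(y-x)_{J_i}\|_\infty\le2\Lambda h_i\qquad\text{for all }i.\tag{14}$$

For real $t$ let $A_t:=\{i\mid h_i\le e^t\}$. Choose $\zeta_t$, depending only on $A_t$, with $x+\zeta_t\in F_{A_t}$ and $\|\zeta_t\|_\infty\le\Lambda e^t$. Then

$$y^i:=x+\int_{\ln h_i}^{1+\ln h_i}\zeta_t\,dt\ \in\ X\cap\operatorname{Fix}T_i,$$

and $\|y^i-x\|_\infty\le(e-1)\Lambda h_i$. For adjacent $i,i'$, the two intervals of integration have a symmetric difference of length at most $2\alpha$. Since $\alpha\le1/12$,

$$\|y^i-y^{i'}\|_\infty\le2\alpha\Lambda e^{1+\alpha}h_i\le6\alpha\Lambda h_i .$$

Let $y$ be the component average of the points $y^i$. By (5), $\rho_i(y)\le6\sqrt d\,\alpha\Lambda h_i=h_i/2$. The second inequality in (14) follows from $(e-1)e^\alpha\le2$.

Repeat the construction with $y$ and $h/2$ in place of $x$ and $h$, and so on. The limit $z$ has zero residuals, so it lies in $F$, and $\|(z-x)_{J_i}\|_\infty\le4\Lambda h_i$ for all $i$. For $\alpha$-slow weights $p$,

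$$\|z-x\|_p^2\le16d\Lambda^2\sum_ip_ih_i^2\le16d\Lambda^2\sum_{i'}\rho_{i'}(x)^2\sum_ip_ie^{-2\alpha d_G(i,i')}\le16d\Lambda^2V(\alpha)\rho_p(x)^2 .$$

The bound on $\tau$ follows from Theorem 6(i). ■

On every graph of bounded degree, this is optimal up to the constant factor and the constant in the argument of $V$.

**Theorem 18** *Let $G$ be connected, with $m\ge2$ and maximum degree $\Delta$, and let $\Lambda\ge12$. There is a family of projections onto polyhedra that lives on $G$, with $X$ a unit cube, $s=2$, $d\le\Delta+2$ and maximum-norm constant $\Lambda$, for which every implementation of Algorithm 5 has*

$$\tau\ge\frac{\varepsilon}{288N}\,\Lambda^2\,V(18/\Lambda).$$

**Proof.** Put $\beta:=6/\Lambda\le1/2$. Let the vertex $o$ attain the maximum in $V(3\beta)$. Take a breadth-first spanning tree rooted at $o$, and a child $o'$ of $o$. Use a coordinate $x_i$ for each vertex and one more coordinate $x_0$, and let $X=[0,1]^{m+1}$. The $i$-th polyhedron is given by

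$$(1-\beta)x_i\le x_{i'}\quad\text{for all children }i'\text{ of }i,$$

together with $x_0\le\beta x_o$ if $i=o$, and with $x_0\ge\beta/2$ if $i=o'$.

The point with $x_0=3\beta/4$ and all other coordinates equal to one satisfies every inequality with slack at least $\beta/4$. At any $x\in X$, each inequality of the $i$-th polyhedron is violated by at most $\sqrt2\rho_i(x)$. Moving from $x$ towards that point by the fraction $\min\{1,4\sqrt2\beta^{-1}\max_{i\in A}\rho_i(x)\}$ therefore reaches $F_A$. So $\Lambda$ is a maximum-norm constant.

The origin lies in all the polyhedra except that of $o'$, from which it has distance $\beta/2$. Every $z\in F$ has $z_i\ge\frac12(1-\beta)^{d_G(o,i)}$ for all vertices $i$. Since $(1-\beta)^2\ge e^{-3\beta}$, we get $\operatorname{dist}(0,F)^2\ge V(3\beta)/4$. Lemma 7 gives $V(3\beta)\le8N\tau\beta^2/\varepsilon$. ■

Theorems 17 and 18 immediately give the following characterization.

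**Corollary 19** *For a class of connected graphs of bounded degree, the following are equivalent.*

*(i) The halving number of a family that lives on a graph of the class and has maximum-norm constant $\Lambda$ is bounded in terms of $\Lambda,d,s,N,\varepsilon$, uniformly over the class.*

*(ii) The class has uniformly subexponential growth, that is, for every $\alpha>0$ the numbers $V(\alpha)$ are bounded on the class.*

## 4 Special case: Convex and linear inequalities

Consider the system

$$x\in X,\qquad f_i(x)\le0,\quad i=1,\dots,m,\tag{15}$$

where $f_i:R^n\to R$ is convex and depends only on $x_{J_i}$. We assume that its subgradients at points of $X$ have norm at most one.

Let $T_i$ be either the orthogonal projection onto $\{f_i\le0\}$ or a subgradient projector. The latter fixes this set and maps any other point $u$ to $u-f_i(u)v/\|v\|^2$, where $v\in\partial f_i(u)$. Both operators are directed [5]. In both cases $\|u-T_iu\|\ge f_i(u)$ on $X$, so (4) and the Lipschitz property give

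$$f_i(x)\le\rho_i(x)\quad\text{for }x\in X.\tag{16}$$

**Theorem 20** *Suppose that $\hat x\in X$ satisfies $f_i(\hat x)\le-\delta<0$ for all $i$. Suppose also that $\|(x-\hat x)_{J_i}\|_\infty\le R$ whenever $x\in X$ and $f_i(x)\le0$. Then the family has maximum-norm constant $\Lambda:=\max\{2,R/\delta\}$.*

*If it lives on a $D$-dimensional lattice graph, the following hold for Algorithm 5, with constants that depend only on $d,s,N,\varepsilon,D,n_0$.*

*(i) The halving number is $O(\Lambda^{D+2})$. This order is attained by suitable systems on all sufficiently large cubic blocks.*

*(ii) If $\|x^0-\hat x\|_\infty\le R$ and $0<\eta\le1$, then $\|x^k-x^*\|_\infty\le\eta R$ after $O(\Lambda^{D+2}\ln(\Lambda/\eta))$ iterations.*

*(iii) From such a starting point, the algorithm applied to the functions $f_i+\delta/2$ reaches an exact solution of (15) after $O(\Lambda^{D+2}\ln\Lambda)$ iterations.*

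**Proof.** Given $A$ and $x\in X$, put $\rho:=\max_{i\in A}\rho_i(x)$ and $y:=(\delta x+\rho\hat x)/(\delta+\rho)$, as in [17]. By (16) and convexity, $y\in F_A$. Since $x-y=(\rho/\delta)(y-\hat x)$, we have $|x_j-y_j|\le R\rho/\delta$ on $\bigcup_{i\in A}J_i$. Resetting the other coordinates of $y$ to those of $x$ proves the first assertion.

On a lattice graph, Theorem 17 gives $(\kappa,\alpha_0)$-regularity with $\kappa$ a constant multiple of $\Lambda^{1+D/2}$ and $\alpha_0=1/(12\sqrt d\Lambda)$. This proves the upper bound in (i).

For the lower bound, take the system of Theorem 18, with parameter $\Lambda$, on a block with sides at least $\Lambda$. Let $f_i$ be the largest of the affine constraint functions of the $i$-th polyhedron divided by $\sqrt2$, or the constant $-1$ if there are none. The hypotheses hold with $R=1$ and $\delta=1/\Lambda$, and $V(18/\Lambda)\ge c\Lambda^D$. Lemma 7 involves only the fixed point sets, so the lower bound holds for both kinds of projectors.

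For (ii), (5) gives $\rho_i(x^0)\le\sqrt dR$. The number $\alpha$ in (6) is at least a constant multiple of $1/\kappa$. So the right-hand side of (6) is $O(\kappa^{3+D/2}e^{-\gamma k}R)$, and (ii) follows.

For (iii), the shifted functions satisfy the hypotheses with $\delta/2$ in place of $\delta$. Apply (ii) with $\eta=1/(2\sqrt d\Lambda)$. Then $f_i(x^k)\le f_i(x^*)+\delta/2\le0$ for all $i$. ■

The boundedness hypothesis holds if $X$ is a bounded box. It also holds for $X=R^n$ if each level set is bounded in its own variables. In the latter case Theorem 20 applies to the subgradient scheme of [10, Algorithm 21], under the control of Algorithm 5.

**Remark 21** Equations can be included. Suppose that $\|x-\hat x\|_\infty\le R$ on $X$, and add to (15) a family with maximum-norm constant $\Lambda_0$ whose operators fix $\hat x$. For a given subfamily, first satisfy its added constraints and then move towards $\hat x$. This shows that the combined family has maximum-norm constant $\Lambda_0+(1+\sqrt d\,\Lambda_0)R/\delta$, so Theorem 17 applies.

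For linear inequalities the factor of two in Theorem 14 can be removed. Let $B$ be a matrix with $m\geq2$ unit rows $a^i$, and let $J_i$ contain the support of $a^i$. Its Hoffman constant $H$ is given by

$$H^{-1}:=\min\big\{\|B^Tu\|\ \big|\ u\ge0,\ \|u\|=1,\ \text{the rows }a^i\text{ with }u_i>0\text{ are linearly independent}\big\}.$$

For every consistent system $Bx\le b$, the distance from any $x$ to the solution set is at most $H\|(Bx-b)_+\|$, see [16]. Let $H_{\mathcal W}$ be the largest Hoffman constant of a submatrix whose rows form a nonempty window in $\mathcal W$.

**Theorem 22** *With $\theta$ the escape rate of $(G,\mathcal W)$,*

$$H_{\mathcal W}^{-2}-(s-1)\theta\ \le\ H^{-2}\ \le\ H_{\mathcal W}^{-2}.$$

*For $s=2$ and any $(G,\mathcal W)$, the term $\theta$ cannot be replaced by a smaller number.*

**Proof.** The upper bound is immediate. So is the lower bound when $\theta=1$, because $H_{\mathcal W}\ge1$. Otherwise take $\theta<\theta'<1$, the vectors $\xi^l$ of Lemma 13, and a minimizer $u$ in the definition of $H$. We localize as in the IMS formula. The vectors $(\xi^l_iu_i)_i$ are nonnegative and supported on windows of independent rows, and their squared norms sum to one. Hence

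$$H_{\mathcal W}^{-2}\le\sum_l\Big\|\sum_i\xi^l_iu_ia^i\Big\|^2\le\|B^Tu\|^2+\theta'\sum_j\sum_{i\ne i'}|u_ia^i_j|\,|u_{i'}a^{i'}_j|\le H^{-2}+(s-1)\theta' .$$

Let $\theta'$ decrease to $\theta$.

For sharpness, use the rows from the proof of Theorem 14(ii), with any $g$ and with $\eta>0$. They are independent and satisfy $H_{\mathcal W}^{-2}\ge\theta_g$. Taking $u_i$ proportional to $\sqrt{g_i}$ gives $H^{-2}\le\eta$. Now let $\eta\to0$ and $\theta_g\to\theta$. ■

By Proposition 15, on a class of graphs of uniformly subexponential growth, $H^{-2}$ is thus determined to any fixed additive accuracy by $m$ submatrices, each with a bounded number of rows.
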